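# Learning Stochastic and Adversarial Infinite-Horizon MDPs with One Algorithm and No Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns learning on a single trajectory of a mixing Markov decision process with known transition and bandit feedback. We give what is, to our knowledge, the first best-of-both-worlds algorithm for this model. Let $S$ and $A$ be the numbers of states and actions, and let $\tau$ be the mixing time in separation distance. Against adversarial losses, the leading term of the regret over $T$ steps is $O(\sqrt{S(A+\tau\ln A)T})$. Against stochastic losses the regret is $O(\ln T)$, and corruption of total size $C$ adds $O(\sqrt{C\ln T})$. When the optimal policy visits every state, the coefficient of $\ln T$ is a universal constant times $\sum 1/\min\{\Delta(s,a),1\}$, summed over the suboptimal pairs, with no factor of $\tau$. We complement both rates with lower bounds. The algorithm builds on the state-coupled Tsallis regularization and the self-bounding analysis of Jin and Luo (2020). In place of episodes, it uses random times at which its state is exactly stationary.

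## 1 Introduction

We consider a learner who controls a finite Markov decision process (MDP) for $T$ consecutive steps and is never returned to a start state. The transition function is known. The loss function may change at every step, and only the loss of the current state-action pair is observed. Performance is measured by regret against the best stationary policy.

The two standard models for the losses have been treated by unrelated methods. For adversarial losses, Neu et al. (2014) obtain $O(\sqrt{T\ln T})$ regret when all policies mix and all stationary probabilities are at least some $\beta_0>0$. Their bound is polynomial in $1/\beta_0$. For stochastic ergodic MDPs, logarithmic regret and matching lower bounds go back to Burnetas and Katehakis (1997) and Graves and Lai (1997). Those algorithms have no adversarial guarantee.

For *episodic* MDPs, Jin and Luo (2020) showed that one algorithm can serve both models. Their argument uses resets in three ways. Changing the policy costs nothing, importance weighting is unbiased, and the Hessian of the regularizer can be inverted layer by layer. All three fail on a single trajectory. Declaring a new episode at each return to a fixed state does not repair this, because episode lengths then depend on the actions. We therefore ask: *can a learner without resets have logarithmic stochastic regret and $\sqrt T$ adversarial regret, and what does slow mixing cost in each case?*

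We show that it can. In the adversarial bound, the mixing time is added to the number of actions rather than multiplied by it. The leading term is minimax optimal up to a factor $\sqrt{\ln A}$ whenever $\tau\le S$, and no lower bound on stationary probabilities is needed. In the stochastic bound, the mixing time is absent from the coefficient of $\ln T$, provided that the optimal policy visits every state. For small gaps, that coefficient is within a universal constant of the instance-dependent lower bound.

**Techniques.** We start from the idea of Jin and Luo (2020). They run Follow-the-Regularized-Leader (FTRL) over occupancy measures with a regularizer of the form $-\sum_s\sqrt{q(s)}\,H(\pi(\cdot|s))$ and a small log-barrier. They then bound the regret by the mass that the learner puts outside an arbitrary reference policy. We keep this form and choose a different $H$, whose second component absorbs the variance caused by lingering in one state.

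Two further ingredients replace the episodes. First, the learner tosses coins that identify exactly stationary times, and changes its policy only at those times. This is the splitting construction of Nummelin (1978), in the retrospective form of Mykland et al. (1995); see also Aldous and Diaconis (1987). Second, we replace the recursion over layers by a flow inequality. It shows that a perturbation of a stationary measure is controlled by its coordinates outside the reference policy.

**Related work.** The adversarial model is due to Even-Dar et al. (2009). Dick et al. (2014) reduce its full-information version to linear optimization with a movement cost. Delaying updates so that importance weights can be computed is an idea of Neu et al. (2014). Without mixing, bandit regret can be $\widetilde\Omega(T^{2/3})$ (Dekel et al., 2014); see Dai et al. (2022) for algorithms in that case.

Bubeck and Slivkins (2012) introduced best-of-both-worlds guarantees. The self-bounding method comes from Wei and Luo (2018) and Zimmert and Seldin (2021). The MDP results that followed Jin and Luo (2020) include Jin et al. (2021), Dann et al. (2023), Ito et al. (2025), Chen et al. (2026) and Li et al. (2026). All of these are episodic.

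Several of our smaller steps also have precedents. Stabilization by a log-barrier is from Bubeck et al. (2018). Measuring dual norms only along feasible directions is a form of the loss shifting of Jin et al. (2021). Adding a second entropy to handle a second source of error resembles work on delayed bandits (Zimmert and Seldin, 2020; Masoudian et al., 2022). Erez and Koren (2021) use a related two-level regularizer for feedback graphs.

## 2 Preliminaries

There are $S$ states, $A\ge2$ actions and a known transition function $P$. Every state can be reached from every other under some policy. Starting from $s_1$, at each step $t$ the learner chooses $a_t$, observes $\ell_t(z_t)\in[0,1]$ for $z_t=(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot|z_t)$.

A stationary policy $\pi$, possibly randomized, has state transition matrix $P_\pi$ and trajectory $z^\pi_1,z^\pi_2,\dots$ from $s_1$. The regret is
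$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(z_t^\pi)\big),\qquad \mathrm{Reg}_T=\max_\pi \mathrm{Reg}_T(\pi).$$

**Mixing.** The learner knows an integer $\tau$ such that every policy $\pi$ has a stationary distribution $q^\pi$ with
$$P_\pi^\tau(s,s')\ge\tfrac12 q^\pi(s')\qquad\text{for all }s,s'.\tag{1}$$
Under (1), $P_\pi^\tau$ shrinks the $\ell_1$ norm of any signed measure $d$ of total mass zero by at least half. Hence $q^\pi$ is unique, and
$$\sum_{j\ge0}\|dP_\pi^j\|_1\le2\tau\|d\|_1.\tag{2}$$
Condition (1) describes the same class of MDPs as the usual mixing assumption, as we prove in Appendix F.

**Proposition 1.** *Suppose that every policy, from every state, is within total variation $1/4$ of its stationary distribution after $t_{\rm mix}$ steps. Let $\beta_0=\inf_{\pi,s}q^\pi(s)\ge0$. Then (1) holds with $\tau=t_{\rm mix}\min\{16S,\lceil\log_2(2/\beta_0)\rceil\}$.*

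**Occupancy measures.** Put $q^\pi(s,a)=q^\pi(s)\pi(a|s)$. These vectors form the polytope
$$\Omega=\Big\{q\ge0:\ \sum_z q(z)=1,\ \ q(s')=\sum_z q(z)P(s'|z)\ \ \forall s'\Big\},\qquad q(s):=\sum_aq(s,a).$$
The uniform policy gives a strictly positive point of $\Omega$. Let $W$ be the linear space defined by the same flow equations together with $\sum_z w(z)=0$.

**More notation.** When $q$ multiplies a state transition matrix, it stands for its state marginal. We write $q(\mathcal B)=\sum_{z\in\mathcal B}q(z)$ and $a\wedge b=\min\{a,b\}$. From here on, $O(\cdot)$ hides only universal constants.

### 2.1 Conditions on loss functions

The losses are always independent of the randomness of the learner and of the transitions. In the *adversarial* setting they are otherwise arbitrary.

**Stochastic losses.** Here the $\ell_t$ are i.i.d. with mean $\bar\ell$. The average-cost optimality equation has a solution $(J,h)$ (Puterman, 1994, Chapter 8). This means that the gaps
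$$\Delta(s,a)=\bar\ell(s,a)+\sum_{s'}P(s'|s,a)h(s')-h(s)-J$$
are nonnegative and vanish for some action $\pi^\star(s)$ in each state. Like Jin and Luo (2020), we assume that this action is unique. Let $\Delta_{\min}$ be the smallest positive gap. Applying (2) to $\pi^\star$ gives $\max h-\min h\le2\tau$.

**Stochastic losses with corruption.** Let $\ell'_t$ be i.i.d. as above, and let $\ell_t$ be any function of $\ell'_1,\dots,\ell'_t$. Put $C=\mathbb E\sum_t\|\ell_t-\ell'_t\|_\infty$. Define $G=\mathbb E\sum_t\Delta(z_t)$ and $G^\pi=\mathbb E\sum_t\Delta(z_t^\pi)$. Telescoping gives
$$\mathbb E\sum_t\ell_t'(z_t)=TJ+G+h(s_1)-\mathbb Eh(s_{T+1}),$$
and the same holds for any policy $\pi$. Therefore
$$|\mathrm{Reg}_T(\pi)-(G-G^\pi)|\le C':=2C+2\tau.\tag{3}$$

### 2.2 Self-bounding regret

Let $N(z)$ be the expected number of visits to $z$. Suppose that an algorithm has regret $O(\sum_z\sqrt{N(z)\ln T})$, where the sum omits the pairs used by $\pi^\star$. By Cauchy–Schwarz, this is $O(\sqrt{UG})$ with $U=\sum_z\ln T/\Delta(z)$. By (3), $G\le\mathrm{Reg}_T+C'$. Solving for the regret gives $O(U+\sqrt{UC'})$.

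Any factor in front of the first sum is squared in this calculation. Our aim is therefore to keep $\tau$ out of that factor.

## 3 Algorithm and Main Results

In $\tau$ consecutive steps, the importance-weighted loss of $(s,a)$ has second moment at most of order
$$\frac{\tau}{q(s,a)}+\frac{\tau^2}{q(s)}.$$
The first term is the usual price of bandit feedback. The second arises because the learner may stay in $s$ throughout. We give each term its own regularizer. With $p=1-\frac1{6\ln A}\in[\frac34,1)$ and $\alpha=\sqrt{\tau\ln A}$, let
$$\phi(q)=-\sum_s\Big[\sum_a\sqrt{q(s,a)}+\alpha\Big(\sum_aq(s,a)^p\Big)^{1/(2p)}\Big].$$
This equals $-\sum_s\sqrt{q(s)}H(\pi(\cdot|s))$ with $H(\pi)=\sum_a\sqrt{\pi_a}+\alpha(\sum_a\pi_a^p)^{1/(2p)}$. Near a deterministic policy, the second component changes like the $p$-th power of the small probabilities. Since $p>1/2$, its large weight $\alpha$ does not reach the coefficient of $\ln T$.

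The full regularizer in phase $k$ is
$$\psi_k(q)=\lambda_k\phi(q)-1024\sum_z\ln q(z),\qquad\lambda_k=\sqrt{\tau^2SA+k\tau}.$$
Its Hessian is not diagonal, but it dominates the diagonal matrix with entries
$$d_k(q;s,a)=\frac{\lambda_k}{4q(s,a)^{3/2}}+\frac{\lambda_k\tau}{15\alpha\sqrt{q(s)}\,q(s,a)}+\frac{1024}{q(s,a)^2}.\tag{4}$$
At the iterate $q_k$, define
$$\|w\|_k^2=\sum_zd_k(q_k;z)w(z)^2,\qquad \|g\|_{k,*}=\max\{\langle g,w\rangle:w\in W,\ \|w\|_k\le1\}.$$

> **Algorithm 1: FTRL with regeneration.** Set $\hat\ell_k=0$ for $k\le1$. For each phase $k=1,2,\dots$, starting at time $t_k$:
>
> 1. Compute $q_k=\arg\min_{q\in\Omega}\langle q,\sum_{j\le k-2}\hat\ell_j\rangle+\psi_k(q)$, and set $\pi_k(a|s)=q_k(s,a)/q_k(s)$.
> 2. Follow $\pi_k$ in blocks of $\tau$ steps. After a block that leads from $s$ to $s'$, toss a coin with heads probability $q_k(s')/(2P_{\pi_k}^\tau(s,s'))$. End the phase at the first heads.
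> 3. If $k\ge2$, use the first block of the phase to form
> $$g_k(z)=\sum_{j=0}^{\tau-1}\frac{\ell_{t_k+j}(z)\,\mathbb I\{z_{t_k+j}=z\}}{\nu_{k,j}(z)},\qquad\nu_{k,j}(s,a)=(q_{k-1}P_{\pi_k}^j)(s)\,\pi_k(a|s).$$
> Set $\hat\ell_k=g_k$ if $\|g_k\|_{k,*}\le1$, and $\hat\ell_k=0$ otherwise.

The coin is well defined by (1). Discarding large estimates is what allows the barrier weight to be a universal constant. Each phase requires one convex program and linear algebra of polynomial size. The algorithm does not use $T$, $C$ or the gaps.

### 3.1 Main Results

Let $\bar S=\max_{q\in\Omega}(\sum_s\sqrt{q(s)})^2\le S$, and put
$$\Phi=\sqrt{\bar S}\,(\sqrt A+\alpha),\qquad M=\tau^4S^2A.$$
For a deterministic policy $\pi^\star$, define
$$\mathcal B=\{(s,a):a\ne\pi^\star(s)\},\qquad\beta=\min_sq^{\pi^\star}(s),\qquad\Lambda=1+\ln\min\{T,1/\beta\}.$$
We allow $\beta=0$, and read division by zero as $+\infty$.

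**Theorem 2.** *For all losses and every policy $\pi$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\pi)=O\big(\Phi\sqrt T+\tau^6SA\ln (eT)\big).\tag{5}$$
*For every deterministic policy $\pi^\star$, it also satisfies*
$$\mathrm{Reg}_T(\pi)=O\Big(\sum_{z\in\mathcal B}\sqrt{N(z)\ln T}+SA\ln T+M\sqrt{\Lambda\big(N(\mathcal B)+Tq^\pi(\mathcal B)\big)}+M^2\Lambda\Big).\tag{6}$$

The first bound gives the worst-case guarantee.

**Corollary 3.** *In the adversarial setting,*
$$\mathrm{Reg}_T=O\big(\sqrt{S(A+\tau\ln A)T}+\tau^6SA\ln(eT)\big).$$

The second bound is self-bounding.

**Corollary 4.** *In the stochastic setting with corruption $C\ge0$, we have $\mathrm{Reg}_T=O(U+\sqrt{UC})$, where*
$$U=\sum_{z\in\mathcal B}\frac{\ln T}{\Delta(z)\wedge1}+\frac{M^2\big(1+\ln\min\{T,1/\beta\}\big)}{\Delta_{\min}\wedge1}.$$

The stochastic regret is thus logarithmic for every value of $\beta$. If $\beta>0$, the second term of $U$ is bounded in $T$. That term is large, and we have not optimized it. The next result shows how little room remains in the leading terms.

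**Theorem 5.**

*(a) There is a universal $c>0$ with the following property. For all $A\ge2$ and $\tau\le S$, some MDP with at most $S$ states satisfies (1) and forces every algorithm to have worst-case regret at least $c\sqrt{S(A+\tau)T}$ for all large $T$.*

*(b) Fix an MDP satisfying (1). Consider an algorithm whose regret is at most $T^{o(1)}$ on every instance with independent Bernoulli losses and unique optimal actions. On each such instance with means in $[\frac14,\frac34]$ and $\beta>0$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\ln T}\ge\frac1{40}\sum_{z\in\mathcal B:\ \Delta(z)\le1/16}\frac1{\Delta(z)}.$$

## 4 Analysis Sketch

Complete proofs are in the appendices. They proceed as follows.

**First step.** The coins are fair, and after heads the state has law exactly $q_k$. Because updates lag by one phase, this remains true after conditioning on the next policy. Consequently $g_k$ is unbiased, and a change of policy costs only $O(\tau\|q_{k+1}-q_k\|_1)$. Waiting for approximate stationarity instead would introduce additional logarithmic factors.

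**Second step.** The barrier and the discarding rule keep consecutive iterates within a factor of two. The regret then splits into a penalty term, a stability term that includes the movement cost, and the bias from discarding.

**Third step.** We show that $\|w\|_1\le6\tau\sum_{z\in\mathcal B}|w(z)|$ for all $w\in W$. This bounds the penalty and the stability in terms of the mass on $\mathcal B$. Each has a main part $\sum_{z\in\mathcal B}\sqrt{q_k(z)}$ with a universal coefficient. Each also has a remainder of order $\min\{x^{1/2},x^{3/4}\beta^{-1/4}\}$, where $x=q_k(\mathcal B)$. The exponent $3/4$ is why the remainders sum without a factor $\ln T$ when $\beta>0$.

**Fourth step.** An estimate is discarded only if its block contains two visits to very unlikely pairs. In phase $k$ this has probability at most of order $1/k$. Once the learner is close to $\pi^\star$ and $\beta>0$, the order drops to $1/k^2$.

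## 5 Conclusion

Best-of-both-worlds learning in mixing MDPs does not require resets. When the optimal policy visits all states, the mixing time need not multiply the logarithmic regret either. Our results assume a known transition, a known bound on $\tau$ and an oblivious adversary, and the stochastic bound assumes unique optimal actions. It remains open whether the factor $\sqrt{\ln A}$ is needed, how small the lower-order terms can be, and what the best coefficient is when $\beta=0$.

## Appendix A. Proof of Theorem 2 and Corollary 4

We may condition on the losses, because the right side of (6) is concave in $N$. The bounds are trivial for $T<2\tau$. Dropping an incomplete block costs at most $\tau$, so in proving Theorem 2 we assume that $\tau$ divides $T$. Set $\ell_t=0$ for $t>T$.

Let $K\le T/\tau$ be the last phase with $t_K\le T$. For $k\ge2$, let $\mathcal F_k$ be generated by the history up to the observation of $s_{t_{k-1}}$, together with the time $t_k$. It determines $q_{k-1}$, $q_k$ and the event $\{k\le K\}$. Write $\mathbb E_k=\mathbb E[\cdot|\mathcal F_k]$. Define
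$$u_k=\arg\min_{q\in\Omega}\Big\langle q,\sum_{j\le k}\hat\ell_j\Big\rangle+\psi_k(q),\qquad D_k=\max\{\|w\|_1^2:w\in W,\ \|w\|_k\le1\},$$
$$x_k=q_k(\mathcal B),\qquad R(q)=\sum_{z\in\mathcal B}\sqrt{q(z)},\qquad\omega(x)=\sqrt x\,(1\wedge x/\beta)^{1/4}.$$

The proof rests on four lemmas, established in Appendices B–D.

**Lemma 6 (Regret decomposition).** *Up to a universal factor, $\mathrm{Reg}_T(\pi)$ is at most*
$$\mathbb E\sum_{k=2}^K\Big[\frac\tau{\lambda_k}\big(\phi(q^\pi)-\phi(u_k)\big)_++\|g_k\|_{k,*}^2+\tau^2D_k+\langle q_k,g_k-\hat\ell_k\rangle\Big]+SA\ln T+\tau^2SA.$$
*Moreover, $\tau\,\mathbb E\sum_{k=2}^Kq_k(z)\le2N(z)$ for every $z$.*

**Lemma 7 (Penalty).**
$$\phi(q^\pi)-\phi(u_k)\le O\big(\min\{\Phi,\ R(q_k)+M\omega(x_k)+M\omega(q^\pi(\mathcal B))\}\big).$$

**Lemma 8 (Stability).**
$$\mathbb E_k\|g_k\|_{k,*}^2+\tau^2D_k=\frac\tau{\lambda_k}\,O\big(\min\{\Phi,\ R(q_k)+M\omega(x_k)\}\big).$$

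**Lemma 9 (Discarding).**
$$\mathbb E_k\langle q_k,g_k-\hat\ell_k\rangle=\frac{\tau^6SA}k\,O\Big(\min\Big\{1,\ \frac{\tau^3A(x_k+1/k)}\beta\Big\}\Big).$$

*Proof of Theorem 2.* We have $\tau/\lambda_k\le\sqrt{\tau/k}$, and these numbers sum to at most $2\sqrt T$ over $k\le T/\tau$. Taking the first entry of each minimum gives (5).

For (6), take the second entries in Lemmas 7 and 8. By Cauchy–Schwarz and the last claim of Lemma 6,
$$\mathbb E\sum_{k=2}^K\sqrt{\tau/k}\,R(q_k)\le\sum_{z\in\mathcal B}\sqrt{2N(z)\ln T}.$$

Next, let $X\ge1$, and let $\xi_2,\dots,\xi_K\in[0,1]$ have sum at most $X$. We claim that
$$\sum_{k=2}^K\frac{\omega(\xi_k)}{\sqrt k}\le5\sqrt{X\Lambda}.\tag{7}$$
To see this, split the sum into three ranges.

- The terms with $k\le X$ contribute at most $2\sqrt X$.
- The terms with $X<k\le X/\beta$ contribute at most $\sqrt{X\Lambda}$, by Cauchy–Schwarz.
- If $\beta>0$, the remaining terms contribute at most $\beta^{-1/4}X^{3/4}(2\beta/X)^{1/4}\le2\sqrt X$, by Hölder's inequality.

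Apply (7) to the constant sequence $q^\pi(\mathcal B)$, with $1+Tq^\pi(\mathcal B)/\tau$ in place of $X$. Apply it also to $x_k$ with $X=1+\sum_{k=2}^Kx_k$, and note that $\tau\mathbb EX\le\tau+2N(\mathcal B)$. The terms involving $\omega$ then total
$$O\Big(M\sqrt{\Lambda\big(\tau+N(\mathcal B)+Tq^\pi(\mathcal B)\big)}\Big),$$
which is within (6).

It remains to sum Lemma 9. Keep the latter $X$, and split at $k_1=\tau^3AX/\beta$. Apart from the factor $O(\tau^6SA)$, the terms with $k>k_1$ sum to at most $3$. The other terms sum to at most
$$\ln\min\{T,k_1\}\le\Lambda+\ln(\tau^3AX).$$
Since $\ln X\le4\ln\tau+2\sqrt X/\tau^2$, the total is $O(M^2\Lambda+M\sqrt X)$. Its expectation is also within (6). ∎

### A.1 Proof of Corollary 4

Let $\pi$ attain $\mathrm{Reg}_T$. Applying (3) to $\pi^\star$ gives $G\le\mathrm{Reg}_T+C'$. Applying it to $\pi$ then gives $G^\pi\le2C'$.

By (1), the law of $z^\pi_t$ dominates $q^\pi/2$ for $t>\tau$. Hence $G^\pi\ge\frac T4\Delta_{\min}q^\pi(\mathcal B)$, and
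$$N(\mathcal B)+Tq^\pi(\mathcal B)\le(G+8C')/\Delta_{\min}.$$
We also have $\sum_{z\in\mathcal B}\sqrt{N(z)\ln T}\le\sqrt{UG}$ and $SA\le2|\mathcal B|$. So (6) becomes
$$\mathrm{Reg}_T\le O\Big(U+\sqrt{U(\mathrm{Reg}_T+2C')}\Big).$$
Solving gives $\mathrm{Reg}_T=O(U+\sqrt{UC'})$. Since $U\ge\tau$, we may replace $C'$ by $C$. ∎

### A.2 The derivatives of $\phi$

**Lemma 10.** *On $\Omega$ we have $-2\Phi\le\phi\le0$. At every positive $q$,*
$$|\partial_z\phi(q)|\le\frac{1+\alpha}{2\sqrt{q(z)}},\qquad\nabla^2\psi_k(q)\succeq\mathrm{diag}\big(d_k(q;\cdot)\big),$$
*and $\nabla^2\phi(q)\succeq0$.*

*Proof.* Every distribution $\pi$ on the actions satisfies $1\le\sum_a\pi_a^p\le A^{1-p}=e^{1/6}$. This gives the range of $\phi$.

Fix a state $s$. Write $y_a=q(s,a)$, $F=\sum_ay_a^p$ and $r=1/(2p)<1$. Then
$$\partial_aF^r=\tfrac12F^{r-1}y_a^{p-1}\le\tfrac12y_a^{-1/2},$$
because $F\ge y_a^p$. This gives the gradient bound. Differentiating again,
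$$-\partial_a\partial_bF^r=r(1-r)p^2F^{r-2}y_a^{p-1}y_b^{p-1}+\mathbb I\{a=b\}\tfrac{1-p}2F^{r-1}y_a^{p-2}.$$
The first matrix is positive semidefinite. With $\pi_a=y_a/q(s)$, the diagonal term equals
$$\frac{(\sum_b\pi_b^p)^{r-1}\,\pi_a^{p-2}}{12\ln A\cdot q(s)^{3/2}}\ \ge\ \frac1{15\ln A\cdot\sqrt{q(s)}\,y_a}.$$
Since $\alpha/\ln A=\tau/\alpha$, this yields the middle term of (4). The other two terms come from the square roots and the barrier. ∎

## Appendix B. Proof of Lemma 6

Put $y_k=\|\hat\ell_k\|_{k,*}\le1$, with $y_0=y_1=0$. Put $\sigma_k=(\lambda_{k+1}-\lambda_k)\|\nabla\phi(q_k)\|_{k,*}$. Lemma 10 gives
$$\|\nabla\phi(q_k)\|_{k,*}^2\le(1+\alpha)^2\sqrt{SA}/\lambda_k\le4\tau SA/\lambda_k.$$
Since $\lambda_{k+1}-\lambda_k\le\tau/(2\lambda_k)$, it follows that
$$\sigma_k^2\le\tau^3SA/\lambda_k^3\le1,\qquad\sum_{k\ge1}\sigma_k^2\le2\tau\sqrt{SA}.\tag{8}$$

**Lemma 11.** *For all $k\ge1$,*
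$$\|q_{k+1}-q_k\|_k\le4(2y_{k-1}+\sigma_k),\qquad\|u_k-q_k\|_k\le4(2y_{k-1}+y_k).$$
*Both $q_{k+1}$ and $u_k$ lie between $q_k/2$ and $3q_k/2$.*

*Proof.* We use induction on $k$. For $k\ge2$, the hypothesis $q_k\le2q_{k-1}$ gives $d_k(q_k;\cdot)\ge d_{k-1}(q_{k-1};\cdot)/4$. Hence $\|\hat\ell_{k-1}\|_{k,*}\le2y_{k-1}$. For $k=1$ this inequality is trivial.

Let $F$ be the objective that defines $q_k$. Let $F'$ be the objective that defines $q'$, where $q'$ is $q_{k+1}$ or $u_k$. The vector $g=\nabla F'(q_k)-\nabla F(q_k)$ equals
$$\hat\ell_{k-1}+(\lambda_{k+1}-\lambda_k)\nabla\phi(q_k)\qquad\text{or}\qquad\hat\ell_{k-1}+\hat\ell_k,$$
respectively. In both cases $\|g\|_{k,*}\le3$. The barrier makes $q_k$ positive, so $\nabla F(q_k)$ is orthogonal to $W$.

Let $w=q'-q_k$, which we may assume is nonzero, and let $\theta=1\wedge16/\|w\|_k$. The last term of (4) gives $|\theta w|\le q_k/2$. On the segment from $q_k$ to $q_k+\theta w$, Lemma 10 therefore gives $\nabla^2F'\succeq\frac14\mathrm{diag}(d_k(q_k;\cdot))$. Since $F'$ is convex and minimized at $q'$,
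$$0\ge\langle\nabla F'(q_k+\theta w),w\rangle\ge-\|g\|_{k,*}\|w\|_k+\tfrac\theta4\|w\|_k^2.$$
Thus $\theta\|w\|_k\le4\|g\|_{k,*}<16$. This forces $\theta=1$, and all claims follow. ∎

Let $\ell^{(k)}=\sum_{j=0}^{\tau-1}\ell_{t_k+j}$ be the total loss vector of the first block of phase $k$.

**Lemma 12.** *Each coin is fair given the history at the start of its block. For $k\ge2$, given $\mathcal F_k$, the state $s_{t_k}$ has law $q_{k-1}$, and for $j<\tau$ the pair $z_{t_k+j}$ has law $\nu_{k,j}$. Furthermore $q_k/2\le\nu_{k,j}\le2q_k$, and*
$$\mathbb E_kg_k=\ell^{(k)},\qquad\mathbb E_k\,g_k(s,a)^2\le8\tau\Big(\frac1{q_k(s,a)}+\frac\tau{q_k(s)}\Big).\tag{9}$$

*Proof.* Take a block of phase $k-1$ and condition on the history at its start. The probability that it leads to $s'$ and its coin shows heads is $q_{k-1}(s')/2$, whatever that history is. This proves fairness. It also shows that the final state of the phase has law $q_{k-1}$, given the history before the phase and the number of its blocks.

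The policy $\pi_k$ is $\mathcal F_k$-measurable, so $z_{t_k+j}$ has law $\nu_{k,j}$. Lemma 11 gives $q_k/2\le q_{k-1}\le2q_k$. Multiplying by $P_{\pi_k}$ preserves these inequalities, because it fixes $q_k$. Unbiasedness is now immediate.

Let $n$ count the visits to $z=(s,a)$ in the first block. Given any past, a step visits $z$ with probability at most $\pi_k(a|s)$. Hence
$$\mathbb E_kn^2\le2\tau q_k(z)\big(1+\tau\pi_k(a|s)\big).$$
Combining this with $g_k(z)\le2n/q_k(z)$ proves (9). ∎

The inequality $\nu_{k,j}\ge q_k/2$ proves the last claim of Lemma 6. Next we remove the dynamics from the regret.

**Lemma 13.**
$$\mathrm{Reg}_T(\pi)\le2\,\mathbb E\sum_{k=2}^K\Big[\langle q_k-q^\pi,\ell^{(k)}\rangle+\tau\|q_k-q_{k-1}\|_1\Big]+5\tau.$$

*Proof.* For a policy $\rho$, let $V_t^\rho(s)$ be the expectation of $\sum_{i\ge t}(\ell_i(z_i)-\langle q^\rho,\ell_i\rangle)$ when $\rho$ is followed from $s_t=s$. By (2), every state distribution $d$ satisfies
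$$\Big|\sum_sd(s)V_t^\rho(s)\Big|\le\tau\sum_s|d(s)-q^\rho(s)|.\tag{10}$$
In particular, the expected loss of $\pi$ is within $2\tau$ of $\sum_t\langle q^\pi,\ell_t\rangle$.

The end of a phase is a stopping time, so the Markov property gives
$$\mathbb E\sum_{t=t_k}^{t_{k+1}-1}\big(\ell_t(z_t)-\langle q_k,\ell_t\rangle\big)=\mathbb EV^{\pi_k}_{t_k}(s_{t_k})-\mathbb EV_{t_{k+1}}^{\pi_k}(s_{t_{k+1}}).$$
Conditioning on $\mathcal F_{k+1}$ shows that the last term is zero, by Lemma 12 and (10). For $k\ge2$, conditioning on $\mathcal F_k$ bounds the first term by $\tau\mathbb E[\|q_k-q_{k-1}\|_1\mathbb I\{k\le K\}]$. For $k=1$ it is at most $2\tau$.

It remains to bound $\mathbb E\sum_t\langle q_{k(t)}-q^\pi,\ell_t\rangle$, where $k(t)$ is the phase containing $t$. The initial block contributes at most $\tau$. Consider any later block, with total loss vector $L$, and let $k$ be the phase of the preceding block.

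After tails, the block contributes $\langle q_k-q^\pi,L\rangle$. This quantity is determined at the start of the preceding block, and the coin is fair. So we may charge it to heads instead without changing its expectation. After heads, the block opens phase $k+1$. The later blocks therefore contribute exactly
$$\mathbb E\sum_{k=2}^K\langle q_k+q_{k-1}-2q^\pi,\ell^{(k)}\rangle.$$
Finally, use $\langle q_{k-1}-q_k,\ell^{(k)}\rangle\le\tau\|q_k-q_{k-1}\|_1$. ∎

*Proof of Lemma 6.* Let $v=(1-\frac1T)q^\pi+\frac1Tq_1$. Replacing $q^\pi$ by $v$ in Lemma 13 costs $O(1)$. By (9), we may then replace $\ell^{(k)}$ by $g_k$. Since $g_k\ge\hat\ell_k$,
$$\langle q_k-v,g_k\rangle\le\langle u_k-v,\hat\ell_k\rangle+\langle q_k-u_k,\hat\ell_k\rangle+\langle q_k,g_k-\hat\ell_k\rangle.$$
By Lemma 11, the middle terms sum to at most $12\sum_{k=2}^Ky_k^2$.

For the first terms, set $f_1=\psi_1$ and $f_k=\langle\cdot,\hat\ell_k\rangle+(\lambda_k-\lambda_{k-1})\phi$. The point $u_k$ minimizes $f_1+\dots+f_k$, so induction gives $\sum_{k\le K}f_k(u_k)\le\sum_{k\le K}f_k(v)$. Since $u_1=q_1$, this reads
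$$\sum_{k=2}^K\langle u_k-v,\hat\ell_k\rangle\le\psi_1(v)-\psi_1(q_1)+\sum_{k=2}^K(\lambda_k-\lambda_{k-1})\big(\phi(v)-\phi(u_k)\big).$$
Here $v\ge q_1/T$ and $\Phi\le2\sqrt{\tau SA}$, so
$$\psi_1(v)-\psi_1(q_1)\le2\lambda_1\Phi+1024\,SA\ln T=O(\tau^2SA+SA\ln T).$$
By convexity, $\phi(v)\le\phi(q^\pi)+2\Phi/T$. Replacing $v$ by $q^\pi$ in the last sum thus costs at most $2\Phi$. Also $\lambda_k-\lambda_{k-1}\le\tau/\lambda_k$.

The first movement term is at most $2\tau$. For $2\le k<K$, Lemma 11 gives
$$\tau\|q_{k+1}-q_k\|_1\le4\tau\sqrt{D_k}\,(2y_{k-1}+\sigma_k)=O(\tau^2D_k+y_{k-1}^2+\sigma_k^2).$$
The lemma follows from (8) and $y_k\le\|g_k\|_{k,*}$. ∎

## Appendix C. Proof of Lemma 7

The following inequality takes the place of induction over layers.

**Lemma 14.** *Every $w\in W$ satisfies $\|w\|_1\le6\tau\sum_{z\in\mathcal B}|w(z)|$.*

*Proof.* Let $m=\sum_{z\in\mathcal B}|w(z)|$, and let $\bar w$ be the state marginal of $w$. The flow equations say that $\bar w=\bar wP_{\pi^\star}+e$, where
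$$e=\sum_{(s,a)\in\mathcal B}w(s,a)\big(P(\cdot|s,a)-P(\cdot|s,\pi^\star(s))\big).$$
Both $\bar w$ and $e$ have total mass zero, and $\|e\|_1\le2m$. Iterating and using (2) gives $\bar w=\sum_{j\ge0}eP_{\pi^\star}^j$ and $\|\bar w\|_1\le4\tau m$. Finally, $\|w\|_1\le\|\bar w\|_1+2m$. ∎

Let $q\in\Omega$ and $x=q(\mathcal B)$. Applying the lemma to $q-q^{\pi^\star}$ gives $\|q-q^{\pi^\star}\|_1\le6\tau x$. This has two consequences. First,
$$\Big|\sqrt{q(s)}-\sqrt{q^{\pi^\star}(s)}\Big|\le\min\big\{\sqrt{6\tau x},\ 6\tau x/\sqrt\beta\big\}\le6\tau\,\omega(x).\tag{11}$$
Second,
$$x<\beta/(12\tau)\quad\Longrightarrow\quad q(s,\pi^\star(s))\ge\beta/2\ \text{ for all }s.\tag{12}$$
Treating separately the cases where the premise of (12) holds and fails, we get, for positive $q$ and $(s,a)\in\mathcal B$,
$$\frac{q(s,a)}{q(s)}\le1\wedge\frac x{q(s,\pi^\star(s))}\le12\tau\,(1\wedge x/\beta).\tag{13}$$

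*Proof of Lemma 7.* The bound $2\Phi$ is in Lemma 10. For the other bound, recall that $p\ge3/4$ and $1/(2p)<1$. Hence every distribution $\rho$ on the actions satisfies
$$1+\alpha\le H(\rho)\le1+\alpha+\sum_{a\ne\pi^\star(s)}\big(\rho_a^{1/2}+\alpha\rho_a^{3/4}\big).$$
With $u=u_k$, it follows that $\phi(q^\pi)-\phi(u)$ is at most
$$R(u)+\alpha\sum_{(s,a)\in\mathcal B}\sqrt{u(s,a)}\Big(\frac{u(s,a)}{u(s)}\Big)^{1/4}+(1+\alpha)\sum_s\Big(\sqrt{u(s)}-\sqrt{q^\pi(s)}\Big).$$
By (13) and $R(u)\le\sqrt{SA\,u(\mathcal B)}$, the second term is at most $\alpha(12\tau)^{1/4}\sqrt{SA}\,\omega(u(\mathcal B))$. By (11), the third is at most
$$6\tau S(1+\alpha)\big[\omega(u(\mathcal B))+\omega(q^\pi(\mathcal B))\big].$$
Both coefficients are $O(M)$, since $\alpha\le\sqrt{\tau A}$. To finish, use $u_k\le2q_k$ from Lemma 11. ∎

## Appendix D. Proof of Lemmas 8 and 9

We drop the index $k$ from $q$, $g$, $x$, $\lambda$, $D$ and the norms, and write $d(z)=d_k(q_k;z)$. Cauchy–Schwarz gives $\|f\|_*^2\le\sum_zf(z)^2/d(z)$ for every $f$, and $D\le\sum_z1/d(z)$.

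*Proof of Lemma 8.* Pair the two terms in (9) with the first two terms in (4). This gives
$$\mathbb E_k\|g\|_*^2\le\frac{8\tau}\lambda\Big(4\sum_z\sqrt{q(z)}+15\alpha\sum_s\sqrt{q(s)}\Big)=O(\tau\Phi/\lambda).$$
The middle term of (4) also gives $\tau^2D\le15\tau\alpha/\lambda$. Since $\alpha\le\Phi$, the first bound follows.

For the second bound, Lemma 14 and Cauchy–Schwarz give
$$D\le36\tau^2\sum_{z\in\mathcal B}\frac1{d(z)}\le\frac{144\,\tau^2x^{3/2}}\lambda.\tag{14}$$
Since $x^{3/2}\le\omega(x)$, the term $\tau^2D$ is within the claim.

Write $g=g'+g''$, where $g'$ is supported on $\mathcal B$ and $g''$ on the other $S$ pairs. By (9) and (13),
$$\mathbb E_k\|g'\|_*^2\le\frac{32\tau}\lambda\sum_{(s,a)\in\mathcal B}\sqrt{q(s,a)}\Big(1+\tau\frac{q(s,a)}{q(s)}\Big)\le\frac{32\tau}\lambda\Big(R(q)+12\tau^2\sqrt{SA}\,\omega(x)\Big).$$

For $z\notin\mathcal B$, (14) shows that the coordinate vector $e_z$ satisfies
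$$\|e_z\|_*^2\le\frac1{d(z)}\wedge D\le\frac{144\,\tau^2}\lambda\,(q(z)\wedge x)^{3/2}.$$
By (9), $\mathbb E_kg(z)^2\le16\tau^2/q(z)$. By (13),
$$\frac{(q(z)\wedge x)^{3/2}}{q(z)}\le\sqrt x\,\Big(1\wedge\frac x{q(z)}\Big)\le12\tau\,\omega(x).$$
Combining these three inequalities,
$$\mathbb E_k\|g''\|_*^2\le S\sum_{z\notin\mathcal B}\|e_z\|_*^2\;\mathbb E_kg(z)^2=\frac\tau\lambda\,O(\tau^4S^2)\,\omega(x).$$
The bound $\|g\|_*^2\le2\|g'\|_*^2+2\|g''\|_*^2$ completes the proof. ∎

*Proof of Lemma 9.* Since $\nu_{k,j}\ge q/2$, one visit to $z$ adds at most
$$\frac2{q(z)\sqrt{d(z)}}\le\min\Big\{\frac1{16},\ \frac4{\lambda^{1/2}q(z)^{1/4}}\Big\}$$
to $\|g\|_*$. Call $z$ *rare* if $q(z)<\theta:=(8\tau)^4/\lambda^2$, and note that $\theta=O(\tau^3/k)$. The visits to other pairs contribute at most $1/2$ in total. So discarding requires at least two rare visits in the block.

Given $\mathcal F_k$, a fixed step is rare with probability at most $2SA\theta$. Given any past, a later step is rare with probability at most
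$$\zeta:=1\wedge\frac{A\theta}{\min_sq(s)},$$
because $\zeta$ bounds the probability of choosing a rare action in any state. The probability of discarding is therefore at most $\tau^2SA\theta\zeta$. Since $\langle q,g\rangle\le2\tau$, the bias is $O(\tau^6SA\,\zeta/k)$.

If $x<\beta/(12\tau)$, then (12) gives $\zeta\le2A\theta/\beta$. Otherwise $\zeta\le1\le12\tau x/\beta$. In both cases the stated bound follows. ∎

## Appendix E. Proof of Theorem 5

### E.1 Adversarial losses

First let the next state be uniform regardless of the action. Then (1) holds for every $\tau$. Place an independent copy of the random bandit instance of Auer et al. (2002) in each state. That instance, tuned to $m\ge A$ rounds, has i.i.d. losses and forces expected regret $\Omega(\sqrt{Am})$. For large $T$, every state is visited at least $T/(2S)$ times with probability at least $1/2$. This gives regret $\Omega(\sqrt{SAT})$.

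It remains to prove $\Omega(\sqrt{S\tau T})$ when $\tau$ exceeds a large universal constant. We use slowly exited states, as Chen et al. (2021) do for shortest paths.

**The MDP.** Let $n=\lfloor\tau/(5\cdot4^6)\rfloor\ge2$ and $m=\lfloor S/6\rfloor$. The states are a corridor $c_1,\dots,c_n$, decision states $1,\dots,m$, and rooms $(i,b)$ with $i\le m$ and $b\in\{0,1\}$. This makes $n+3m\le S$ states.

The learner starts at $c_1$, moves along the corridor, and then enters a uniformly random decision state $i$. There the parity $b$ of its action sends it to room $(i,b)$. At each step, a room is left for $c_1$ with probability $1/n$.

**Mixing.** Let $\pi(b|i)$ be the probability of choosing parity $b$ at $i$. The stationary probabilities of $c_j$, $i$ and $(i,b)$ are, respectively,
$$\frac1{2n+1},\qquad\frac1{m(2n+1)},\qquad\frac{n\,\pi(b|i)}{m(2n+1)}.$$
From any state, a room is reached within $n+1$ steps. So for each $t\in[n+2,5n]$, the chain is at $c_1$ after $t$ steps with probability at least $(1-1/n)^{5n}/n\ge4^{-5}/n$.

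After $5n$ steps, each corridor state therefore has probability at least $4^{-5}/n$, and each decision state at least $4^{-5}/(nm)$. Summing over the last $n$ possible entrance times, room $(i,b)$ has probability at least $4^{-6}\pi(b|i)/m$. Thus every row of $P_\pi^{5n}$ dominates $4^{-6}q^\pi$. It follows that every row of $P_\pi^{5nj}$ dominates $(1-(1-4^{-6})^j)q^\pi$. Taking $j=4^6$ gives (1).

**Losses.** Draw uniform hidden bits $b_1,\dots,b_m$, and divide time into windows of length $n$. In each window, room $(i,b)$ draws one Bernoulli loss with mean $\frac12+\varepsilon\mathbb I\{b\ne b_i\}$, where $\varepsilon=\frac15\sqrt{nm/T}$. It uses this loss for all actions throughout the window. All other losses are zero.

Because of the corridor, a window meets at most one stay in a room. The room is therefore chosen before any loss from the windows of that stay is seen. Hence the expected regret against the policy $i\mapsto b_i$ is $\varepsilon$ times the expected time spent in wrong rooms.

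The times of the stays and their indices $i$ do not depend on the actions. For large $T$, the law of large numbers shows that with probability at least $1/2$, every index has at least $T/(3m)$ room steps, spread over at most $2T/(nm)$ windows.

Condition on such a schedule. For $\varepsilon\le1/4$, flipping $b_i$ changes the law of the observations by relative entropy at most $6\varepsilon^2\cdot2T/(nm)<1/2$. By Pinsker's inequality, each stay is in the wrong room with probability at least $1/4$, on average over the bits. The regret is thus at least $\varepsilon T/24=\Omega(\sqrt{S\tau T})$. ∎

### E.2 Stochastic losses

We use the classical change of measure, as in Graves and Lai (1997). Fix $e=(s,a)\in\mathcal B$ with $\Delta(e)\le1/16$. Let $\pi'$ agree with $\pi^\star$ except that it plays $a$ at $s$. Since $\beta>0$, state $s$ is reachable from everywhere under $\pi^\star$, and hence under $\pi'$. So $q^{\pi'}(e)>0$.

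Lower the mean loss of $e$ by $\gamma\in(\Delta(e),2\Delta(e)]$. Let $J'$ and $h'$ be the average loss and the bias function of $\pi'$ in the new instance. Define $\Delta'$ from them as in Section 2.1. Then
$$\kappa:=J-J'=(\gamma-\Delta(e))\,q^{\pi'}(e)>0.$$

The function $\Delta'$ is continuous in $\gamma$, and at $\gamma=\Delta(e)$ it agrees with $\Delta$ away from $e$. Choose $\gamma$ close enough to $\Delta(e)$ that $\Delta'>0$ on $\mathcal B\setminus\{e\}$. Since $\Delta'$ vanishes on the pairs of $\pi'$ and $\langle q^{\pi^\star},\Delta'\rangle=\kappa$, we also have $\Delta'(s,\pi^\star(s))>0$. The new instance thus has unique optimal actions, with gaps $\Delta'$.

Let $Y=\sum_t\Delta'(z_t)\ge0$. In the new instance, (3) and Markov's inequality give $\Pr(Y\ge\kappa T/2)\le T^{-1+o(1)}$.

On the other hand, with $f=h'-h$,
$$Y\ge\kappa T-\gamma\sum_t\mathbb I\{z_t=e\}+\sum_t\Big(\sum_{s'}P(s'|z_t)f(s')-f(s_t)\Big).$$
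The last sum is a martingale with bounded increments plus a bounded term. In the original instance $N(e)\le T^{o(1)}$, so there $\Pr(Y\ge\kappa T/2)\to1$.

The chain rule and data processing for relative entropy now give
$$N(e)\,\mathrm{kl}\big(\bar\ell(e),\bar\ell(e)-\gamma\big)\ge(1-o(1))\ln T.$$
The lowered mean lies in $[\frac18,\frac34]$, so this divergence is at most $\frac{64}7\gamma^2\le40\Delta(e)^2$. Summing $N(e)\Delta(e)$ over $e$ and applying (3) finishes the proof. ∎

## Appendix F. Proof of Proposition 1

Fix a policy, and write $P$ and $q$ for its transition matrix and stationary distribution. After $j$ steps, the total variation distance to $q$ is at most $2^{-\lfloor j/t_{\rm mix}\rfloor}$. This immediately gives the bound involving $\beta_0$.

For the other bound, let $n=16St_{\rm mix}$ and fix $s'$ with $q(s')>0$. Run the time-reversed chain on the support of $q$, starting from $s'$. Let $T_y\ge0$ be its hitting time of $y$. The random target identity (Aldous and Fill, 2002, Chapter 2) states that
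$$\sum_yq(y)\,\mathbb ET_y=\sum_y\sum_{j\ge0}\big(P^j(y,y)-q(y)\big),$$
where we have used that reversal preserves return probabilities. The right side is at most $2St_{\rm mix}$. By Markov's inequality,
$$\sum_yq(y)\Pr(T_y\le n/2)\ge3/4.$$

Decompose a forward path from $s$ to $s'$ at its last visit to $y$, and reverse the final segment. This gives
$$q(y)\,P^n(s,s')\ge q(s')\sum_{j\le n/2}P^{n-j}(s,y)\Pr(T_y=j).$$
For $j\le n/2$ we have $P^{n-j}(s,y)\ge q(y)-2^{-8S}$. Summing over $y$ yields
$$P^n(s,s')\ge q(s')\big(\tfrac34-S\,2^{-8S}\big)\ge\tfrac12q(s').\qquad\blacksquare$$
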